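# How Much Joint Inference Does Deep Exploration Need? A Logarithmic Threshold in Deterministic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling explores by drawing from the joint posterior over optimality at all states. The account of reinforcement learning as inference that motivates K-learning uses the posterior at one state at a time, and its extension to problems with generalization was left open. We study agents of *order $k$*. These can interpret states only through the exact joint posterior of the optimal action values at any $k$ visited states, and are otherwise unrestricted. Consider two-action environments with deterministic transitions and rewards, a random initial state, and at most $S$ states reachable from each initial state. We prove that learning in a number of episodes polynomial in $S$ and the prior entropy is possible if and only if $k=\Omega(\log S)$. Order one can require exponentially many episodes in the horizon $H$, even when $S$ and the entropy are polynomial in $H$. Without a bound on $S$, order $H/100$ can require exponentially many episodes on a problem where Thompson sampling has constant regret.

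## 1 Introduction

An agent that explores efficiently must reason about which actions might be optimal. O'Donoghue, Osband and Ionescu (2020) describe two ways to treat this as probabilistic inference. Thompson sampling draws all the optimality variables together from their joint posterior. The alternative assigns each action a weight computed from the posterior of its own optimal value:

$$
\pi(s,a)\ \propto\ \mathbb E\big[\exp(\beta Q^{M,\star}(s,a))\mid \text{data}\big]. \tag{1}
$$

They derive K-learning (O'Donoghue, 2018) as a tractable approximation to (1), and bound its divergence from the marginal probability of optimality at each state. They ask how these insights extend to large problems with generalization.

Before asking how to approximate (1) in such problems, one should ask whether it is the right target. Suppose that inference were exact and free. Would posteriors at single states contain enough information to explore? If not, how many states must be considered together?

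We call this number the *order* of an agent. For deterministic environments with at most $S$ states reachable from each random initial state, we determine the necessary order up to a constant factor.

- Order one fails exponentially, whatever the agent does with its posteriors (Theorem 1).
- Order $\log_2S+6$ gives regret $O(\sqrt{SHL\mathcal H})$ over $L$ episodes, for every prior of entropy $\mathcal H$. Any constant fraction of this order still gives a polynomial bound (Theorem 2).
- Order $o(\log S)$ admits no polynomial bound (Theorem 3).

When $S$ is unrestricted, competing with Thompson sampling can require order linear in the horizon (Theorem 4).

It is known that particular uses of marginals fail. Resampling at every step can take exponential time (Russo et al., 2018; Tarbouriech et al., 2023), and so can sampling values with correctly propagated uncertainty but incorrect dependence (Janz et al., 2019). Those examples leave room for other rules, such as optimism. In contextual bandits, predicted means already suffice (Foster and Rakhlin, 2020).

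The closest work in spirit is Wen et al. (2021), who argue that joint predictions are essential and relate their accuracy to the regret of a bandit algorithm. Osband et al. (2023) give empirical support. Golowich et al. (2024) and Rohatgi and Foster (2025) study which *regression* oracles permit exploration. Our agents receive posteriors of the *optimal* values, so planning has already been done for them. To our knowledge, neither a superpolynomial lower bound for all such agents nor the sufficiency of logarithmic order was known.

Section 2 defines the problem. Section 3 presents the algorithm and the hard problems. The proofs of the theorems are in the appendix.

## 2 Reinforcement learning with generalization

States are arranged in $H$ layers, followed by a terminal state $\bot$, and there are two actions. An environment $M$ assigns to each state–action pair a state in the next layer and a nonnegative reward. Rewards sum to at most one along any path. We write $Q^{M,\star}$ and $V^{M,\star}$ for the optimal values.

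The true environment $M^*$ is drawn once from a finitely supported prior $\phi$, whose entropy in nats is $\mathcal H(\phi)$. Each episode starts from an independent draw from a fixed distribution that does not depend on $M^*$. Performance is measured by

$$
\mathrm{BayesRegret}(L)=\mathbb E\sum_{\ell=1}^L\Big(V^{M^*,\star}(s_1^\ell)-\sum_{h=1}^H r_h^\ell\Big),
$$

which is nondecreasing in $L$.

A prior has **size at most $S$** if, in every environment in its support, at most $S$ nonterminal states are reachable from each initial state. In particular $H\le S$. The number of initial states is unrestricted, as in a game that generates a new small level for every episode. The agent may never see a state twice, and must then generalize through the prior.

An observed transition *refutes* $M$ if $M$ predicts a different reward or next state. The posterior is the prior restricted to the unrefuted environments. Consider disjoint stretches of play, and let $e_j$ be the posterior mass, measured at the start of stretch $j$, that is refuted during it. The mass of $M^*$ grows by the factor $1/(1-e_j)$. Hence

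$$
\mathbb E\sum_j e_j\ \le\ \mathbb E\ln\frac1{\phi(M^*)}=\mathcal H(\phi). \tag{2}
$$

### 2.1 The order of an inference procedure

**Definition.** An agent of **order $k$** observes its rewards and can recognize a state it has visited before. Its only other access to states is through queries. A query selects at most $k$ visited states $s^{(1)},\dots,s^{(k)}$, possibly including the current one, and returns the exact posterior law of

$$
\big(Q^{M^*,\star}(s^{(1)},\cdot),\ \dots,\ Q^{M^*,\star}(s^{(k)},\cdot)\big).
$$

The states may come from different episodes. The posterior may be conditioned on the whole history or on any initial segment of it. Queries, memory, randomness and computation are unlimited.

This models an agent that delegates generalization to a perfect Bayesian value function. Policy (1) has order one for every temperature schedule. So do marginal probability matching, quantile rules, and the exact-posterior versions of the action selection rules of Dearden et al. (1998) and Chen et al. (2017). Thompson sampling with a fixed or uniform tie-breaking rule has order at most $H$, since it can draw each Q-vector conditionally on those drawn earlier in the episode.

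Algorithms that plan with additional rewards in an explicit model lie outside the definition. This includes the bonus-based Bellman recursion of K-learning itself. Our lower bounds apply to the inference target (1) from which that recursion was derived.

The lower bounds also cover any agent that reads state names but is not told the prior. If the names in each layer are permuted uniformly at random, such an agent sees only labels it could have generated itself. By averaging, some permutation is hard for it.

## 3 Approximations to joint inference

### 3.1 Thompson sampling

As a benchmark, Thompson sampling satisfies

$$
\mathrm{BayesRegret}(L)\le\sqrt{2SL\,\mathcal H(\phi)} \tag{3}
$$

for every prior of size at most $S$. This is an instance of the information-theoretic argument of Russo and Van Roy (2016).

To see it, condition on the history and the initial state. The sample $M$ and the truth $M^*$ have the same law. The expected regret is therefore at most the probability $\epsilon$ that following $M$ refutes $M$. Given $M^*$, the first refutation can occur at only $2S$ state–action pairs. By Cauchy–Schwarz and Jensen, two independent samples are first refuted at the same pair with probability at least $\epsilon^2/(2S)$. The episode thus refutes at least this much mass in expectation. Summing with (2) gives (3).

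### 3.2 Marginal inference and its limitations

With a single initial state, order one is enough. Play an action whose largest possible posterior value is greatest, as (1) does when $\beta\to\infty$. An episode that tries no new state–action pair is then optimal, so the regret is at most $2S$ (compare Wen and Van Roy, 2013). With generalization, no order-one rule has a polynomial guarantee.

**Theorem 1.** *For every sufficiently large $H$ there is a prior of size at most $H^5$ and entropy $O(H)$ such that every agent of order one has*

$$
\mathrm{BayesRegret}(L)\ge L/4\qquad\text{for all }L\le 2^{H/120}.
$$

*All environments in its support have the same transitions, and their rewards lie in $\{0,1\}$.*

The agent in this example holds a lottery ticket and is repeatedly offered a bundle of less likely tickets in exchange. The ticket and the bundle have equal probability, so their marginal posteriors look alike. After accepting a bundle, however, the agent may keep only one ticket from it.

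**Problem 1 (Ticket exchange).** Let $T=2^\tau$ and $D=\lfloor T/(8\tau)\rfloor$. There are two kinds of ticket.

- The *permanent* tickets are a root ticket of level $0$, and the triples $(i,t,j)\in[D]\times[T]\times[T]$, with level $i$ and date $t$. A ticket of level $i$ has weight $w_i$, where
$$w_D=1,\qquad w_i=T\sum_{i'>i}w_{i'}\quad(i<D).$$
Put $W=w_0=T(T+1)^{D-1}$.
- The *temporary* tickets are the pairs $(t,x)\in[T]\times[W]$, each of weight one.

The environment is specified by one winning ticket, drawn with probability proportional to weight. The initial state consists of uniform $x_1,\dots,x_T\in[W]$ and uniform bits $\omega_1,\dots,\omega_H$, all retained in later states. The actions are *keep* and *swap*, and $\omega_h$ determines which has which label at step $h$. The agent starts with the root ticket.

1. Stage one lasts $T+3\tau$ steps. An agent holding a ticket of level $i<D$ at a step $t\le T$ may swap. It then loses that ticket and uses the next $3\tau$ actions to name a new one, of level above $i$ and date at least $t$. An invalid name is read as $(D,T,1)$. All other actions in this stage have no effect.
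2. Stage two lasts $T$ steps. Swapping at its $t$-th step discards any held ticket, and pays one if $(t,x_t)$ is the winner.
3. A final step pays one if the agent holds the winner.

We prove Theorem 1 in Appendix A.2. The same proof gives an exponential lower bound for block MDPs (Du et al., 2019) with polynomially many latent states.

### 3.3 Logarithmic order is sufficient

Two observations let us replace conditioning on a whole trajectory by conditioning on a few states.

First, consider the path from an earlier state $s_0$ to the current state $s$. For an unrefuted $M$, every action on this path is optimal exactly when

$$
V^{M,\star}(s_0)=(\text{reward collected since }s_0)+V^{M,\star}(s). \tag{4}
$$

This event involves only two states. It does not record which environments *required* each action, and that distinction matters when there are ties.

Second, if ties are resolved in favour of the majority, a state needs to be recorded only when the agent sides with the minority. Each such choice at least halves the mass under consideration, as in the halving algorithm (Littlestone, 1988). We call the recorded states *anchors*. Table 1 gives the resulting algorithm. Probabilities refer to the current posterior, and ties in labelling follow a fixed rule.

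**Table 1: Anchored sampling, with $\delta=1/(24S)$ and $B=(24S)^{1/(k-1)}$.**

| Step | Rule |
|---|---|
| Ordinary play (each episode starts here) | Let $a^+$ be the action most likely to be optimal, $a^-$ the other action, and $x=\mathbb P(a^+\text{ is not optimal})$. With probability $1-x$ play $a^+$. Otherwise start a pursuit. |
| Start of a pursuit | Call the current state $s_0$ and set $u=1$. Let $X^+$ be the event that $a^+$ is optimal at $s_0$, and $X^-$ its complement. Choose a sign $\sigma$ uniformly and play $a^\sigma$. |
| Pursued event | $X$ consists of the unrefuted $M\in X^\sigma$ that satisfy (4) and for which the action played at each anchor of this pursuit was the only optimal one. If $u\le\delta$ or $\mathbb P(X)=0$, finish the episode arbitrarily. |
| Comparison | Let $x_a=\mathbb P(a\text{ is the only optimal action here}\mid X)$. Label the actions so that $x_{a^-}\le x_{a^+}$. |
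| If $x_{a^-}\le1/B$ | With probability $x_{a^-}$, play $a^-$ and make this state an anchor. Otherwise play $a^+$. Multiply $u$ by the probability of the choice made. |
| If $x_{a^-}>1/B$ | Choose an action $a$ by a fair coin and multiply $u$ by $1-x_{1-a}$. |

**Theorem 2.** *For $k\ge2$, anchored sampling has order $k$. For every prior of size at most $S$,*

$$
\mathrm{BayesRegret}(L)\le20\sqrt{2^b\,SHL\,\mathcal H(\phi)},
$$

*where $b=1+(24S)^{1/(k-1)}\ln(24S)$. If $k\ge\log_2S+6$, the bound holds with $b=0$.*

The proof is in Appendix A.3. Its main point is that a pursuit is useful even if it runs out of anchors. By then the hypotheses have been divided among many paths, some of which must meet. When two of these paths meet, one refutes the hypothesis that guided the other.

The result extends to $A$ actions by replacing each decision with a binary tree. The values at its nodes are functions of the original Q-vector, so the order is preserved. The size becomes at most $2SA$ and the horizon becomes $H\lceil\log_2A\rceil$.

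### 3.4 Logarithmic order is necessary

**Theorem 3.** *There are constants $c,\lambda_0>0$ such that the following holds whenever $\lambda=(\log_2S)/k\ge\lambda_0$. Some prior of size at most $S$, horizon $O(\log^3S)$ and entropy $O(\log^2S)$ forces every agent of order $k$ to have*

$$
\mathrm{BayesRegret}(L)\ge L/4\qquad\text{for all }L\le S^{c\lambda/\log\lambda}.
$$

*All environments in its support have the same transitions, and their rewards lie in $\{0,1\}$.*

**Corollary.** *In the setting of Section 2, the following are equivalent for a function $k(S)$.*

1. *There is a constant $C$ such that, for all large $S$, some agent of order $k(S)$ has regret at most $(S+\mathcal H(\phi))^C L^{1-1/C}$ for every $L$ and every prior $\phi$ of size at most $S$.*
2. $\liminf_{S\to\infty}k(S)/\log S>0$.

*Proof.* The second condition makes $2^b$ polynomial in $S$, so Theorem 2 gives the first. Under the first condition, regret $L/4$ on the priors of Theorem 3 is possible only for $L\le S^{O(1)}$. Hence $\lambda$ stays bounded. ∎

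Problem 1 does not suffice for Theorem 3, because a joint query can identify the held ticket by its past. We need decoys that imitate that past at any $k-1$ states.

**Problem 2 (Nested locks).** Fix positive integers $k,g,D$, and put $T=gD$ and $N=4g+T$.

*Words and tickets.* In one *gadget* the agent spells a binary word. The first $4g$ letters are free. The remaining positions form a *lock*: the word ends at the first $1$ in the lock, or at length $N$. A ticket requires specified letters at some positions. It is *compatible* with a word $w$ if $w$ meets all its requirements at positions up to $|w|$. There are two kinds.

- A *prize* requires one of the $16^g$ full words that end in $T$ zeros.
- A *decoy* is a triple $(t,J,y)$, where $t$ is a lock position, $J\subseteq[t-1]$, $|J|\le k-1$ and $y\in\{0,1,*\}^J$. It requires $y_j$ at each $j\in J$ with $y_j\ne*$. At position $t$ it requires $1$ if $y$ has an even number of stars, and $0$ otherwise.

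Let $m$ be the number of decoys and $n=16^g+m$. We assume $m\le4^g$.

*Dynamics.* After finishing its word and idling until $N$ steps have passed, the agent names a ticket using $4g+1$ actions. An invalid or incompatible ticket leads to a sink. A compatible prize triggers a test. A compatible decoy leads to a new gadget, or to a test if this was the $D$-th gadget. Tests are followed by a sink. On entering a new gadget, the state retains the tickets named so far but **forgets the word**.

The initial state is a uniform pair $(x,\omega)$, retained throughout, with $x$ in a set $\mathcal X$ of size $4^T$ and $\omega\in\{0,1\}^H$. Action $a$ at step $h$ is read as $a\oplus\omega_h$.

*Rewards.* Each $x$ has a *type* $z(x)$, which is either a string of $D$ tickets or blank. A test after naming $c_1,\dots,c_i$ immediately pays one if $z(x)$ begins with $c_1,\dots,c_i$.

*Prior.* Let $\mathbb F$ be a finite field with $n^D\le|\mathbb F|<2n^D$, and take $\mathcal X\subseteq\mathbb F$. Fix a map $\iota$ on $\mathbb F$ that takes each string containing a prize as a value exactly once, and is otherwise blank.

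Draw a uniform polynomial $P$ of degree below $k$ over $\mathbb F$. Independently for each $x$, draw a flag $f_x$. It equals each of the $m^D$ all-decoy strings with probability $1/(|\mathbb F|+m^D)$, and is otherwise empty. Set $z(x)=f_x$ if the flag is nonempty, and $z(x)=\iota(P(x))$ otherwise.

Forgetting the word keeps this problem small. Each additional gadget multiplies the number of states by only about $m$, while it divides the probability of the pursued event by $n$. The alternating requirements on the decoys make each lock step look symmetric at order $k$. Such cancellations are familiar from approximate inclusion–exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016). The proof of Theorem 3 is in Appendix A.4.

#### 3.4.1 Comparison with Thompson sampling on unrestricted problems

One might hope that low order suffices on every problem that Thompson sampling finds easy, whatever its size. A variant of Problem 2 rules this out.

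**Theorem 4.** *For every sufficiently large $H$ there is a prior over deterministic environments, with entropy $O(H^2)$, on which Thompson sampling has Bayesian regret at most $6$ for all $L$. On the same prior, every agent of order at most $H/100$ has*

$$
\mathrm{BayesRegret}(L)\ge L/4\qquad\text{for all }L\le2^{H/10}.
$$

The proof is in Appendix A.5.

## 4 Conclusion

Exact posteriors over optimal values at single states are not sufficient for deep exploration with generalization. No choice of temperature, utility function or sampling rule repairs this. In deterministic environments the missing dependence is modest: joint inference over logarithmically many states is both necessary and sufficient for polynomial learning.

Two questions remain. The lower bounds apply to any class of stochastic environments that contains our examples, but Theorem 2 relies on determinism and exact answers through (4). We do not know the threshold with noisy rewards or transitions. For $2\le k=o(\log S)$, our bounds also leave the precise superpolynomial rate open.

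## References

- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- R. Y. Chen, S. Sidor, P. Abbeel and J. Schulman. UCB exploration via Q-ensembles. arXiv:1706.01502, 2017.
- R. Dearden, N. Friedman and S. Russell. Bayesian Q-learning. *AAAI*, 1998.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.
- D. Janz, J. Hron, P. Mazur, K. Hofmann, J. M. Hernández-Lobato and S. Tschiatschek. Successor uncertainties: Exploration and uncertainty in temporal difference learning. *NeurIPS*, 2019.
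- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. arXiv:1807.09647, 2018.
- B. O'Donoghue, I. Osband and C. Ionescu. Making sense of reinforcement learning and probabilistic inference. *ICLR*, 2020.
- I. Osband, Z. Wen, et al. Approximate Thompson sampling via epistemic neural networks. *UAI*, 2023.
- D. Rohatgi and D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*, 2025.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Russo, B. Van Roy, A. Kazerouni, I. Osband and Z. Wen. A tutorial on Thompson sampling. *Foundations and Trends in Machine Learning*, 2018.
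- J. Tarbouriech, T. Lattimore and B. O'Donoghue. Probabilistic inference in reinforcement learning done right. *NeurIPS*, 2023.
- Z. Wen, I. Osband, et al. From predictions to decisions: The importance of joint predictive distributions. arXiv:2107.09224, 2021.
- Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

## Appendix

### A.1 Symmetric choices

In both problems, $\omega_h$ only exchanges the action labels at step $h$. Call a step *symmetric* if two conditions hold:

- The current state is new for either value of $\omega_h$.
- Every law the agent can request is unchanged by exchanging the two Q-values at the current state.

At such a step, fix the environment, the agent's random seed and all initial-state data other than the current $\omega_h$. Nothing the agent has seen or can request depends on $\omega_h$, so neither does the label it selects. Its *effective* action is therefore a fair coin, conditionally on all earlier effective actions.

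### A.2 Proof of Theorem 1

Take $T$ to be the largest power of two with $3T\le H$. For large $H$, Problem 1 uses $2T+3\tau+1\le H$ steps, and we pad it with idle steps.

**Size and entropy.** From each initial state there are at most $(T^3+2)H$ holding or idle states, and at most $DT\cdot T^3$ naming states. The size is thus at most $H^5$. Moreover,

$$
2^{T/8-\tau}\le W\le2^{T/4},
$$

so the logarithm of the number of tickets is $O(H)$.

Permanent tickets have total weight $(T+1)W$, and temporary tickets have total weight $TW$. Every permanent ticket can be obtained and held to the end. The expected optimal value is therefore at least $1/2$.

**Failure events.** Say that a failure occurs if any of the following happens in the first $L$ episodes:

- (a) for some $t$, two episodes have the same $x_t$;
- (b) the winner is one of the temporary tickets on offer;
- (c) the agent ends stage one with a ticket of level below $D$;
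- (d) the agent keeps its ticket throughout stage two.

Before a failure, all rewards are zero and only temporary tickets have been tested. Every available posterior is then proportional to the original weights, with some previously offered temporary tickets removed.

**Symmetry.** Consider step $t\le T$ of stage one, with a held ticket $z$ of level $i<D$. The pair $(Q(\text{keep}),Q(\text{swap}))$ equals $(1,0)$ exactly when $z$ wins. It equals $(0,1)$ exactly when the winner is permanent, with level above $i$ and date $t$. Otherwise its entries agree. The two exceptional events have weights $w_i$ and $T\sum_{i'>i}w_{i'}=w_i$, so the step is symmetric.

Now consider step $t$ of stage two, with a held ticket $z$ of level $D$. The exceptional events are that $z$ wins and that $(t,x_t)$ wins. Both have weight one, so this step is symmetric too.

**Probability of failure.** Events (a) and (b) have probabilities at most $TL^2/W$ and $L/W$.

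Event (c) requires fewer than $D$ swaps, since each swap raises the level. Naming then occupies at most $3\tau D\le T/2$ steps, so the agent faces at least $T/2$ symmetric choices. For $\tau\ge4$ we have $D\le T/32$. By Hoeffding's inequality, the first $T/2$ of these choices contain fewer than $D$ swaps with probability at most $e^{-T/6}$.

In the absence of an earlier failure, (d) has probability at most $2^{-T}$ per episode. The total failure probability is at most

$$
\frac{TL^2+L}{W}+L\big(e^{-T/6}+2^{-T}\big).
$$

This is at most $1/4$ for $L\le2^{T/20}$ and large $T$. Without a failure the agent earns nothing, so its regret is at least $L/2-L/4$. Since $T>H/6$, the theorem follows. ∎

**Block MDPs.** Instead of placing the random data in the initial state, draw a fresh pair $(x,\omega)\in[W]\times\{0,1\}$ at every step and then forget it. Each environment becomes a block MDP with at most $4H^5$ latent states. A latent state records the agent's configuration, the bit $\omega$, and whether the temporary ticket currently offered wins.

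A temporary winner with a future date now gives value $1/W$ to both actions, so both symmetry calculations still hold. Event (a), extended to all steps, has probability at most $HL^2/W$. The same regret bound follows.

### A.3 Proof of Theorem 2

**Order and coin tosses.** Each anchor multiplies $u$ by at most $1/B$. While $u>\delta=B^{-(k-1)}$, there are therefore at most $k-2$ anchors. By (4), a query needs only these states, $s_0$ and the current state. The order is at most $k$.

Each use of the last row of Table 1 multiplies $u$ by at most $1-1/B$. That row is thus used at most $1+B\ln(24S)$ times in a pursuit. If $k\ge\log_2S+6$, then $B\le2$ and it is never used, because $x_{a^-}\le1/2$. In either case it is used at most $b$ times.

**Lemma 1.** *Fix $M^*$ and a history at which a pursuit starts, with posterior $\phi_0$ and $x=\phi_0(X^-)>0$. The expected $\phi_0$-mass refuted in the rest of the episode is at least $2^{-b}x/(96S)$.*

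*Proof.* Let

$$
\psi=\tfrac12\phi_0(\cdot\mid X^+)+\tfrac12\phi_0(\cdot\mid X^-).
$$

Since $x\le1/2$, we have $\phi_0\ge2x\psi$. With $M^*$ fixed, the anchors, the labels $a^\pm$, the set $X$ and the number $u$ are all determined by the actions played since $s_0$.

*Guided paths.* For $M$ in the support of $\psi$, define its *guided path* in $M^*$ as follows. Starting at $s_0$, play $a^+$ whenever it is optimal for $M$, and play $a^-$ otherwise. Stop at the first of these events, giving priority to the first:

- A transition $(s,a)$ refutes $M$. Give $M$ the label $(s,a)$.
- The path reaches $\bot$. Give $M$ the label $\bot$.
- The path reaches a nonterminal state $s$ with $u\le\delta$. Give $M$ the label $s$.

Until it is refuted, $M$ belongs to $X$ along its guided path.

Each update of $u$ multiplies it by the fraction of $X$ retained by the choice of action and anchor. Refutations only shrink $X$ further. Hence, if $u(p)$ is the value of $u$ after a nonempty action sequence $p$,

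$$
\psi(\text{the guided path begins with }p)\le\tfrac12u(p). \tag{5}
$$

If the left side is positive, the algorithm follows $p$ with probability at least $\tfrac12\,2^{-b}u(p)$. Indeed, after the first action, each choice has probability equal to its factor in $u$, except for at most $b$ fair coins.

For a fixed $M'$, the action sequences that first refute $M'$ at their last step are prefix-free. Summing over them, and then averaging over $M'\sim\psi$, gives

$$
\mathbb E\,\psi(\text{refuted})\ \ge\ 2^{-b}\,\mathbb P(\text{the guided path of }M\text{ refutes }M'), \tag{6}
$$

where $M$ and $M'$ are independent draws from $\psi$.

*Paths that meet.* Say that $M$ and $M'$ *conflict* if the guided path of one refutes the other. They clearly conflict if they share a label $(s,a)$. We claim that they also conflict if they share a state label $z$, possibly $\bot$, and have different guided paths $p\ne p'$.

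Suppose not. Then both environments agree with $M^*$ on both paths. Every action of $p$ is optimal for $M$, so $p$ collects at least as much reward as $p'$. The reverse inequality follows from $M'$. The rewards are thus equal, and (4) shows that every action on either path is optimal for both environments.

At the first state where the paths differ, one environment played $a^-$ because $a^+$ was not optimal for it. The other path plays $a^+$ there. This is a contradiction.

*Counting conflicts.* Let $q$ be the $\psi$-probability of the label $\bot$. By (5), each path to $\bot$ has mass at most $1/2$. If $q\ge3/4$, the probability of conflict is therefore at least $q^2-q/2\ge3/16$.

Suppose instead that $q<3/4$. There are at most $3S$ other labels. By (5), each path that stops because $u\le\delta$ has mass at most $\delta$. By Cauchy–Schwarz, the probability of conflict is at least

$$
\frac{(1-q)^2}{3S}-\delta(1-q)\ \ge\ \frac14\Big(\frac1{12S}-\frac1{24S}\Big)=\frac1{96S}.
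$$

In both cases, symmetry shows that the probability on the right of (6) is at least $1/(192S)$. The lemma follows from $\phi_0\ge2x\psi$. ∎

**Regret.** Let $x_t$ be the value of $x$ at timestep $t$ if that step begins in ordinary play, and zero otherwise. An episode has positive regret only if a pursuit starts or ordinary play chooses a suboptimal action. Given the history, each of these has probability at most $x_t$ at step $t$. Since an episode has regret at most one,

$$
\mathrm{BayesRegret}(L)\le2\,\mathbb E\sum_{t=1}^{LH}x_t\le2\Big(LH\ \mathbb E\sum_{t=1}^{LH}x_t^2\Big)^{1/2}.
$$

A pursuit starts with probability $x_t$, independently of $M^*$ given the history. Lemma 1 and (2) therefore give

$$
\mathbb E\sum_t x_t^2\le96\cdot2^bS\,\mathcal H(\phi).
$$

The theorem follows because $2\sqrt{96}<20$. ∎

### A.4 Proof of Theorem 3

We first establish the symmetry within a gadget. Let $t$ be a lock position and $w$ an unfinished word of length $t-1$. For a ticket $c$ and a position $j\le t$, put

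$$
q_j(c)=\big(\mathbf 1\{c\text{ is compatible with }w_1\cdots w_{j-1}a\}\big)_{a\in\{0,1\}}.
$$

**Lemma 2.** *Let $c$ be uniform over the $n$ tickets, and let $I\subseteq[t-1]$ with $|I|\le k-1$. The law of $((q_j(c))_{j\in I},\,q_t(c))$ is unchanged by exchanging the two entries of $q_t(c)$.*

*Proof.* The entries of $q_t(c)$ differ only if $c$ is compatible with $w$ and has a requirement at $t$. For such a ticket, each earlier $q_j(c)$ is determined by whether $c$ has a requirement at $j$.

Fix $I'\subseteq I$, and consider the tickets compatible with $w$ that have requirements at every position of $I'\cup\{t\}$. By inclusion–exclusion, it suffices to show that equally many of them require $0$ and $1$ at $t$. Count a requirement of $1$ as $+1$ and a requirement of $0$ as $-1$.

- Exactly one prize qualifies, and it contributes $-1$.
- A decoy $(t',J,y)$ with $t'<t$ has no requirement at $t$.
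- Qualifying decoys with $t'>t$ cancel in pairs, by flipping $y_t$.
- A decoy $(t,J,y)$ qualifies exactly when $J\supseteq I'$, $y_j=w_j$ on $I'$, and $y_j\in\{w_j,*\}$ on $J\setminus I'$.

The last group contributes

$$
\sum_{\substack{I'\subseteq J\subseteq[t-1]\\|J|\le k-1}}(1-1)^{|J\setminus I'|}=1,
$$

since only $J=I'$ gives a nonzero term. The total is zero. ∎

**Lemma 3.** *Suppose $m\le4^g$. Problem 2 fits in horizon $H=D(T+8g+1)+1$, has size at most $H\big(m^D(T+1)256^g+2\big)$, and has entropy $O(kgD)$. Every agent of order $k$ has regret at least $L/4$ for $L\le2^T/(40D)$.*

*Proof.* **Size.** At a given step there are at most $m^D$ sequences of earlier tickets, $16^g(T+1)$ words and $16^g$ partial names, in addition to the sink.

**Entropy.** A flag is nonempty with probability $\eta\le(m/n)^D\le4^{-T}$. Its entropy is at most $\eta(\ln(3n^D)+1)$. There are $4^T$ flags, and $P$ has entropy $k\ln|\mathbb F|$. Thus

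$$
\mathcal H(\phi)\le(k+1)\ln(3n^D)+1=O(kgD).
$$

**Optimal values.** For each $x$, every string of $D$ tickets has prior probability $1/(|\mathbb F|+m^D)$. Any unfinished word compatible with a ticket can be completed compatibly. Every nonblank type can therefore be rewarded, and the expected optimal value is

$$
\frac{n^D}{|\mathbb F|+m^D}\ge\frac13.
$$

Consider the gadget reached by naming $c_1,\dots,c_{i-1}$, and let $E$ be the event that $z(x)$ is nonblank and begins with these tickets. Up to the action labels, the Q-vector at position $j$ of its word is $q_j(z_i(x))$ on $E$, and $(0,0)$ otherwise.

**Symmetry.** Say that a failure occurs if some $x$ appears in two episodes, or if the agent completes a lock with $T$ zeros. Before a failure no prize has been tested. All observed rewards are therefore functions of the flags from earlier episodes.

Under any available posterior, $P$ is still uniform and independent of the flags. The current flag still has its prior law and is independent of the others. The values of $P$ at any $k$ distinct points are independent. Hence the current type has its prior law and is independent of the types in any $k-1$ earlier episodes. States from those episodes contribute an independent factor to any query that includes the current state.

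It remains to consider states from the current episode. Off $E$, the two current Q-values are equal. On $E$, the Q-vectors at all states before the current gadget are determined by $c_1,\dots,c_{i-1}$, and $z_i(x)$ is uniform. Lemma 2 covers the states within the gadget. Every lock step before a failure is thus symmetric.

**Regret.** An episode contains at most $D$ locks. By Appendix A.1, the failure probability is at most

$$
\frac{L^2}{2\cdot4^T}+LD\,2^{-T}\le\frac1{3200}+\frac1{40}.
$$

Before a failure, an episode can earn a reward only by testing an all-decoy string at a new $x$. This succeeds with probability at most $n^{-D}\le4^{-T}$, which is at most $1/1600$ whenever the range of $L$ is nonempty. The expected reward per episode is therefore below $1/12$, and the regret is at least $L/3-L/12=L/4$. ∎

**Choice of parameters.** Write $v=\log_2S=k\lambda$, and take

$$
g=\lfloor v/16\rfloor,\qquad D=\Big\lfloor\frac{\lambda}{40\log_2\lambda}\Big\rfloor.
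$$

For large $\lambda_0$ we have $D\ge2$ and $k\le N\le k\lambda^2/16$. Consequently

$$
m\le T\sum_{i<k}\binom Ni3^i\le T\Big(\frac{3eN}{k}\Big)^k\le k\lambda^2\cdot\lambda^{2k}\le\lambda^{5k}. \tag{7}
$$

This gives $m^D\le2^{v/8}$ and $m\le2^{v/16}\le4^g$, so Lemma 3 applies.

The horizon is $O(v^3)$ and the entropy is $O(v^2)$. The size is $O(v^5)\,2^{5v/8}$, which is at most $S$ for large $\lambda_0$, because $v\ge\lambda_0$. Finally, $T=\Omega(v\lambda/\log\lambda)$ and $D\le T$. Hence $2^T/(40D)\ge S^{c\lambda/\log\lambda}$ for an absolute constant $c>0$. ∎

### A.5 Proof of Theorem 4

Use Problem 2 with $D=1$, $g=\lfloor(H-2)/9\rfloor$ and $k=\lfloor H/100\rfloor$, padded to horizon $H$. For large $H$ we have $k\le g/8$. Since $N=5g$, the first two inequalities in (7) give

$$
m\le g\,(120e)^{g/8}\le4^g.
$$

Make one change: after any test of a prize, successful or not, the agent enters a reward-free state that identifies the environment. This changes no optimal value. It also changes nothing before a failure in the proof of Lemma 3. The entropy is therefore $O(H^2)$, and the lower bound holds for $L\le2^g/40$. For large $H$ this includes all $L\le2^{H/10}$.

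Now consider Thompson sampling before the environment is identified. If a test has already succeeded at the current $x$, its type is known and the episode has no regret. Otherwise $P$ is still uniform, and the probability that $f_x$ is empty is at least its prior value. The sampled type is then a prize with probability at least

$$
\frac{16^g}{|\mathbb F|+m}\ge\frac{16^g}{3n}\ge\frac16.
$$

In that case every optimal policy for the sample tests this prize, which identifies the environment. No later episode has regret. The expected number of episodes with positive regret is thus at most $6$. ∎
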